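# The exact minimax risk of circular regression with ordinary smooth error-in-covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression of a circular response on a linear covariate observed with ordinary smooth measurement error. Woolsey and Huang (2025) derived the dominating bias and variance of deconvolution estimators in this model. We show that their variances are in general not optimal, and we find the optimal one. An adjustment built from harmonics of the response lowers the variance of their deconvoluting kernel estimator and leaves its dominating bias unchanged. For von Mises errors with concentration $\kappa$, the variance can fall by a factor of order at least $\kappa^{3/2}$. We also determine the local asymptotic minimax risk over Sobolev balls, including its constant. With a suitable kernel and a plug-in bandwidth, the adjusted estimator comes arbitrarily close to this risk without knowledge of the design density or the angular error distribution.

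**MSC:** Primary 62G08; secondary 62H11, 62C20.

**Keywords:** Circular data, deconvolution, efficiency, measurement error, Pinsker constant.

## 1. Introduction

Wind directions, animal headings and times of day are recorded as angles, and one often wants to relate such a response to a real-valued covariate. Parametric models for this purpose include that of Fisher and Lee (1992). Di Marzio et al. (2013) avoided parametric assumptions by smoothing the sine and cosine of the response and taking the angle of the resulting vector.

In many applications the covariate is measured with error. For a linear response, Fan and Truong (1993) found the optimal convergence rates, using the deconvoluting kernels of Stefanski and Carroll (1990). Local polynomial versions are due to Delaigle et al. (2009) and Huang and Zhou (2017). For a circular response, Di Marzio et al. (2023) proposed a local constant estimator, and Nguyen and Pham Ngoc (2025) obtained adaptive rates with unspecified constants. The closest work to ours is Woolsey and Huang (2025), whose Theorems 4.1 and 4.2 give the dominating bias and variance of two local linear estimators under ordinary smooth error. These estimators already have the Fan–Truong rate, so the question that remains is the constant. We know of no earlier exact minimax constant for regression with ordinary smooth covariate error, whether the response is circular or linear.

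We improve those theorems in three ways.

1. Under the same smoothness assumptions, we give an estimator with the bias of the deconvoluting kernel estimator and a variance factor that is in general below both of theirs.
2. We show that the gain holds uniformly over Sobolev balls.
3. We prove a matching lower bound over all estimators.

When all harmonics of the response can be used, the optimal variance factor at $x$ is
$$
V_\infty(x)=\left[\int \frac{\{\partial_\theta f(x,\theta)\}^2}{p(x,\theta)}\,d\theta\right]^{-1}.
$$
Here $f$ is the joint density of the true covariate and the response, and $p$ is the joint density of the observed covariate and the response.

Several ingredients are classical. The optimal filter and the Gaussian prior are due to Pinsker (1980); see Cavalier and Tsybakov (2002) for Gaussian inverse problems. Without measurement error $p=f$, and the role of Fisher information in the constant was established by Efromovich (1996). Approaching an efficient score through a growing set of moment conditions follows Newey (1988), and Linton and Xiao (2007) adapted to an unknown error law in error-free kernel regression. The additional difficulty here lies in the lower bound. The square of a rapidly oscillating perturbation has a slowly varying part that measurement error does not damp, so the model cannot simply be linearized. We handle this with an entropy argument.

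Section 2 reviews the model and the existing estimators. Section 3 introduces the new estimator, Section 4 states its asymptotic properties and the lower bound, and Section 5 selects the bandwidth and gives the exact minimax risk. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Deconvoluting kernel regression for a circular response

### 2.1. The model

Let $\mathbb T$ denote the circle. We observe $n$ independent copies $(\Theta_j,W_j)$ of
$$
\Theta=\{m(X)+\epsilon\}\ (\mathrm{mod}\ 2\pi),\qquad W=X+U .
$$
The error $U$ has a known density $f_U$ and is independent of $(X,\epsilon)$. The pair $(X,\epsilon)$ has an unknown density $G$ on $\mathbb R\times\mathbb T$, so $\epsilon$ may depend on $X$. Put $G_k(x)=\int e^{ik\theta}G(x,\theta)\,d\theta$, so that $G_0=f_X$. The angular error has circular mean zero given $X$, which means that $G_1=f_X\rho$ is real and nonnegative. Here $\rho$ is the conditional mean resultant length. We call such a pair $(m,G)$ a *model*.

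The densities of $(X,\Theta)$ and $(W,\Theta)$ are
$$
f(x,\theta)=G(x,\theta-m(x)),\qquad p(w,\theta)=\int f(x,\theta)f_U(w-x)\,dx .
$$
The harmonics of $f$ are $g_k(x)=\int e^{ik\theta}f(x,\theta)\,d\theta=G_k(x)e^{ikm(x)}$, and $m=\arg g_1$ modulo $2\pi$.

### 2.2. Existing estimators

Write $\phi_M(t)=\int e^{itv}M(v)\,dv$ and $M_h=M(\cdot/h)/h$, and let $\phi_U$ be the characteristic function of $U$. Throughout, $U$ is ordinary smooth, with $t^\beta\phi_U(t)\to c$ as $t\to\infty$. For a real kernel $M$ define
$$
L_h^M(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_M(ht)}{\phi_U(-t)}\,dt,\qquad
\hat g_k^M(x)=\frac1n\sum_{j=1}^n e^{ik\Theta_j}L_h^M(W_j-x).
$$
Then $\mathbb E\hat g_k^M(x)=\int M(v)g_k(x+hv)\,dv$. Also define
$$
\eta(M,M')=\frac1{2\pi|c|^2}\int|t|^{2\beta}\phi_M(t)\overline{\phi_{M'}(t)}\,dt,\qquad \eta(M)=\eta(M,M).
$$

The local constant estimator of Di Marzio et al. (2023) and the deconvoluting kernel estimator of Woolsey and Huang (2025) are
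$$
\hat m_{\rm LC}=\arg \hat g_1^K,\qquad
\hat m_{\rm DK}=\arg\big(\hat g_0^{v^2K}\hat g_1^K-\hat g_0^{vK}\hat g_1^{vK}\big),
$$
where $v^\ell K$ denotes the function $v\mapsto v^\ell K(v)$. By Theorem 4.1 of the latter paper, the smoothing bias of $\hat m_{\rm DK}(x)$ is $h^2B(x)$ to first order, with
$$
B=\frac{\mu_2}{2}\left(m''+2m'\frac{\rho'}{\rho}\right),\qquad \mu_2=\int v^2K(v)\,dv .
$$
By their Theorem 4.2, the dominating variances of $\hat m_{\rm DK}(x)$ and of their one-step correction estimator are $\eta(K)/(nh^{1+2\beta})$ times
$$
V_{\rm DK}(x)=\frac{f_W(x)}{G_1^2(x)}\,\mathbb E\big[\sin^2\{\Theta-m(x)\}\mid W=x\big],\qquad
V_{\rm OS}(x)=\frac{f_W(x)}{G_1^2(x)}\,\mathrm{Var}\big[\sin\{\Theta-m(x)\}\mid W=x\big],
$$
respectively. Their second expression contains a further term proportional to $m(x)$. We omit it because the estimator is rotation equivariant and the term vanishes when the origin of the circle is placed at $m(x)$.

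## 3. Regression with additional harmonics

### 3.1. The harmonic adjustment estimator

Fix an integer $J\ge1$, let $\mathbf b(\theta)=(1,\cos\theta,\sin\theta,\dots,\cos J\theta,\sin J\theta)^\top$, and put
$$
\mathbf g(x)=\int\mathbf b(\theta) f(x,\theta)\,d\theta,\quad
\mathbf d(x)=\int\mathbf b'(\theta)f(x,\theta)\,d\theta,\quad
\boldsymbol\Sigma(x)=\int\mathbf b(\theta)\mathbf b(\theta)^\top p(x,\theta)\,d\theta .
$$
The vector $\mathbf d$ is a fixed linear function of $\mathbf g$. Let $\hat{\mathbf g}^M(x)=n^{-1}\sum_j\mathbf b(\Theta_j)L_h^M(W_j-x)$.

A small change $\delta$ in $m$ changes $\mathbf a^\top\mathbf g$ by about $\delta\,\mathbf a^\top\mathbf d$. All vectors $\mathbf a$ with $\mathbf a^\top\mathbf d=1$ therefore respond equally to $\delta$, but their noise levels $\mathbf a^\top\boldsymbol\Sigma\mathbf a$ differ. To first order, $\hat m_{\rm LC}$ and $\hat m_{\rm DK}$ use the vector $\mathbf a_0(x)$ defined by
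$$
\mathbf a_0(x)^\top\mathbf b(\theta)=\mathrm{Im}\{e^{i\theta}/g_1(x)\}=\sin\{\theta-m(x)\}/G_1(x).
$$
It satisfies $\mathbf a_0^\top\mathbf d=1$, $\mathbf a_0^\top\mathbf g=0$ and $\mathbf a_0^\top\boldsymbol\Sigma\mathbf a_0=V_{\rm DK}$. The smallest noise level, and the vector attaining it, are
$$
V_J=\min_{\mathbf a^\top\mathbf d=1}\mathbf a^\top\boldsymbol\Sigma\mathbf a=(\mathbf d^\top\boldsymbol\Sigma^{-1}\mathbf d)^{-1},\qquad \mathbf a_J=V_J\boldsymbol\Sigma^{-1}\mathbf d. \tag{1}
$$

If $f_X$ may oscillate as much as $m$, we also impose $\mathbf a^\top\mathbf g=0$. The resulting minimum $V_J^*$ and minimizer $\mathbf a_J^*$ are given by (1) with $\mathbf d$ replaced by $\mathbf d+\lambda_J\mathbf g$, where
$$
\lambda_J=-\mathbf g^\top\boldsymbol\Sigma^{-1}\mathbf d\big/\mathbf g^\top\boldsymbol\Sigma^{-1}\mathbf g .
$$
The subscript $\infty$ denotes a limit as $J\to\infty$.

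The circular mean is defined through the sine, so $\mathbf a_0$ is still needed to locate $m$. We switch to $\mathbf a_J$ only at high frequencies, where nearly all of the variance arises. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$. For $\tau\in(0,1)$ define the kernel $R$ by
$$
\phi_R(t)=\phi_K(t)\{1-\chi(t/\tau)\},\qquad\text{so that}\qquad \eta(K-R)\le \frac{\|\phi_K\|_\infty^2\,\tau^{2\beta+1}}{\pi|c|^2(2\beta+1)}. \tag{2}
$$
Given an initial estimator $\hat m_0\in\{\hat m_{\rm DK},\hat m_{\rm LC}\}$, the *harmonic adjustment estimator* is
$$
\hat m_{\rm HA}(x)=\hat m_0(x)+\{\hat{\mathbf a}_J(x)-\hat{\mathbf a}_0(x)\}^\top\hat{\mathbf g}^R(x). \tag{3}
$$
The estimator $\hat m^*_{\rm HA}$ uses $\hat{\mathbf a}_J^*$ in place of $\hat{\mathbf a}_J$.

The coefficients come from a pilot subsample of size $\lceil\sqrt n\,\rceil$. With $h_0=1/\log n$, estimate $\mathbf g(x)$ and $\boldsymbol\Sigma(x)$ by the pilot averages of $\mathbf b(\Theta_j)L_{h_0}^K(W_j-x)$ and $\mathbf b(\Theta_j)\mathbf b(\Theta_j)^\top K_{h_0}(W_j-x)$. Substituting these in the formulas above gives $\hat{\mathbf a}_0$, $\hat{\mathbf a}_J$, $\hat V_J$ and their starred versions. If, somewhere on the estimation interval, the estimate of $\boldsymbol\Sigma$ is not positive definite or that of $g_1$ vanishes, we set the estimator to zero. Everything else in (3) uses the remaining observations. Their number is $n\{1+o(1)\}$, and we continue to denote it by $n$.

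### 3.2. Comparisons between estimators

The following lemma, proved in Appendix B, measures the gain. The conditions it uses are listed in Section 4.1.

**Lemma 3.1.** *Assume Conditions O and M, and let $x\in[0,1]$.*

(i) *Both $V_J$ and $V_J^*$ are nonincreasing in $J$, and $V_J\le V_J^*\le V_{\rm DK}$. Moreover,*
$$
V_1=V_{\rm OS}\Big(1-\mathrm{Corr}^2\big[\sin\{\Theta-m(x)\},\cos\{\Theta-m(x)\}\mid W=x\big]\Big)\le V_{\rm OS}\le V_{\rm DK}.
$$

(ii) *Under Condition L, $\lambda_\infty=\int (f\,\partial_\theta f/p)\,d\theta\big/\int (f^2/p)\,d\theta$, and*
$$
\frac1{V_\infty}=\int\frac{(\partial_\theta f)^2}{p}\,d\theta,\qquad \frac1{V^*_\infty}=\int\frac{(\partial_\theta f-\lambda_\infty f)^2}{p}\,d\theta .
$$

(iii) *If $\Theta$ has a bounded density $f_\Theta$, then*
$$
V_J^*(x)\le\frac{\pi\|f_U\|_\infty\|f_\Theta\|_\infty}{\sum_{k=1}^Jk^2|G_k(x)|^2}.
$$

(iv) *Let $\epsilon$ be independent of $X$ and von Mises with concentration $\kappa$. Then $V_\infty<V_{\rm DK}$ unless $m(X)=m(x)$ modulo $2\pi$ almost surely given $W=x$. If $m(X)$ modulo $2\pi$ has a bounded density, then $V_\infty^*/V_{\rm OS}=O(\kappa^{-3/2})$ as $\kappa\to\infty$.*

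Without measurement error the sine is the efficient score for von Mises errors. Part (iv) shows that with measurement error it can be arbitrarily inefficient.

## 4. Asymptotic analysis

### 4.1. Conditions and notations

We estimate $m$ on $[0,1]$. Fix a bounded open interval $D\supset[0,1]$, an integer $s\ge1$, and $J\in\{1,2,\dots,\infty\}$. Let $H^r$ denote the $L_2$ Sobolev space of order $r$.

**Condition O.** The function $\phi_U$ has no zeros, and $t^\beta\phi_U(t)\to c\in\mathbb C\setminus\{0\}$ as $t\to\infty$, for some $\beta>1$.

**Condition M.** The functions $m$ and $G_k$, $0\le k\le J$, belong to $H^s(D)$, and $G_1>0$ on $\bar D$.

**Condition K.** The kernel $K$ is real and even, $\int K=1$, and $|K(v)|\le C(1+|v|)^{-4}$. The functions $\phi_K,\phi_K',\phi_K''$ decay faster than every power.

The lower bound needs one more condition.

**Condition L.**

- (L1) Outside a bounded interval, $f_U$ has continuous derivatives up to order $\beta_1=\lfloor\beta\rfloor+1$, each bounded in modulus by $Cf_U$.
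- (L2) $G>0$ on $\bar D\times\mathbb T$. For some $\alpha>\beta$, the map $x\mapsto G(x,\cdot)\in H^{\alpha+1}(\mathbb T)$ is continuous on $\bar D$, and its norm is integrable over $\mathbb R$.

Conditions O, M and L hold, for example, with Laplace $U$, von Mises $\epsilon$, $m(x)=2\arctan x$, and $X$ normal or uniform on $(-5,5)$. So does the density condition in Lemma 3.1(iv). Condition K covers the Gaussian kernel and the kernel with $\phi_K(t)=(1-t^2)_+^3$ used by Woolsey and Huang (2025).

Fix $Q>0$. The neighborhood $\mathcal N_J(\varrho)$ of $(m,G)$ consists of the models $(\tilde m,\tilde G)$ with
$$
\sup_{\mathbb R}|\tilde m-m|\le\varrho,\qquad \int_D\{(\tilde m-m)^{(s)}\}^2\le Q,
$$
$$
\|\tilde G-G\|_{L_1}\le\varrho,\qquad \|\tilde G_k-G_k\|_{H^s(D)}\le\varrho\quad\text{for } 0\le k\le\min(J,1/\varrho).
$$
Thus $J$ counts the harmonics of the angular error that are known to vary smoothly with $x$.

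To let the design density range over a Sobolev ball as well, fix $Q^*>0$. The larger neighborhood $\mathcal N_J^*(\varrho)$ consists of the models $(\tilde m,(1+\xi)\tilde G)$, where $(\tilde m,\tilde G)\in\mathcal N_J(\varrho)$ and $\xi=\xi(x)$ satisfies $\sup|\xi|\le\varrho$ and $\int_D(\xi^{(s)})^2\le Q^*$.

Under a model with regression function $\tilde m$, the risk of an estimator is
$$
\mathcal R(\hat m)=\mathbb E\int_0^1 2\big[1-\cos\{\hat m(x)-\tilde m(x)\}\big]\,dx .
$$
Finally, write $\bar V=\int_0^1V(x)\,dx$ and $\gamma=2s+2\beta+1$, and define
$$
\Lambda(\bar V)=\frac{s\bar V}{\pi|c|^2(s+2\beta+1)},\qquad
\mathcal P(\bar V)=\frac{(\gamma Q)^{(2\beta+1)/\gamma}\,\Lambda(\bar V)^{2s/\gamma}}{2\beta+1}.
$$

### 4.2. Asymptotic results

The three theorems below are proved in Appendices C, D and E. The first is set in the pointwise framework of Woolsey and Huang (2025). Differences of angles are taken in $[-\pi,\pi)$.

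**Theorem 4.1.** *Let $J<\infty$, and assume Conditions O, K and M with $s=2$ and $\mu_2>0$. Suppose that $m,G_0,\dots,G_J$ are twice continuously differentiable near $x\in[0,1]$. Take $\hat m_0=\hat m_{\rm DK}$. If $nh^{1+2\beta}\to\infty$ and $nh^{5+2\beta}=O(1)$, then*
$$
\sqrt{nh^{1+2\beta}}\,\{\hat m_{\rm HA}(x)-m(x)-h^2B(x)\}\ \xrightarrow{d}\ N\Big(0,\ \eta(K)V_J(x)+\eta(K-R)\{V_{\rm DK}(x)-V_J(x)\}\Big).
$$

The bias is that of $\hat m_{\rm DK}$. The variance never exceeds $\eta(K)V_{\rm DK}$, and by (2) it tends to $\eta(K)V_J$ as $\tau\to0$. For $J=1$, smoothness is required only of $f_X$ and of the conditional means of $\sin\Theta$ and $\cos\Theta$, as in the expansions of Woolsey and Huang.

An improvement at each fixed model could be mere superefficiency (Brown et al., 1997). The next theorem rules this out.

**Theorem 4.2.** *Let $J<\infty$ and assume Conditions O and M. Let $\phi_K$ be real, even, smooth and compactly supported, equal to one near zero, and such that $|1-\phi_K(t)|\le|t|^s$. Take $\hat m_0=\hat m_{\rm LC}$, and let $n^{1/\gamma}h\to h_*\in(0,\infty)$. Then*
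$$
\lim_{\varrho\to0}\limsup_{n\to\infty}\ n^{2s/\gamma}\sup_{\mathcal N_J(\varrho)}\mathcal R(\hat m_{\rm HA})
\le Qh_*^{2s}+\frac{\eta(K)\bar V_J+\eta(K-R)(\bar V_{\rm DK}-\bar V_J)}{h_*^{1+2\beta}} . \tag{4}
$$
*For every $Q^*$, the same bound holds with $\hat m_{\rm HA}^*$, $\mathcal N_J^*$ and $V_J^*$.*

No estimator can improve on these variance factors.

**Theorem 4.3.** *Let $1\le J\le\infty$ and assume Conditions O, M and L. For every $\varrho>0$,*
$$
\liminf_{n\to\infty}\ n^{2s/\gamma}\inf_{\hat m}\sup_{\mathcal N_J(\varrho)}\mathcal R(\hat m)\ge\mathcal P(\bar V_J),
$$
*where the infimum is over all estimators. If $Q^*>Q\max_{[0,1]}\lambda_J^2$, the same bound holds with $\mathcal N_J^*$ and $V_J^*$.*

For $J=\infty$, the models used in the proof all have the same conditional law of $\epsilon$ given $X$. The bound therefore holds even when that law is known.

## 5. Bandwidth selection

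We use a smoothed form of Pinsker's filter. For $\tau\in(0,1)$, let $\phi_K$ be smooth and even, supported in $[-2,2]$, equal to one near zero, and such that
$$
(1-|t|^s)_+\le\phi_K(t)\le\min\{1,\ (1-|t|^s)_++\tau\}.
$$
A sufficiently fine mollification of $\min\{1,(1+\tau/2-|t|^s)_+\}$ has these properties. From the pilot subsample compute
$$
\hat h=\left\{\frac{\Lambda\big(\int_0^1\hat V_J\big)}{n\gamma Q}\right\}^{1/\gamma}.
$$
Let $\hat m_{J,\tau}$ be the estimator (3) with this kernel and bandwidth and with $\hat m_0=\hat m_{\rm LC}$. It does not use the center $(m,G)$ of the neighborhood.

**Theorem 5.1.** *Assume Conditions O and M. For $J<\infty$,*
$$
\limsup_{\tau\to0}\ \lim_{\varrho\to0}\ \limsup_{n\to\infty}\ n^{2s/\gamma}\sup_{\mathcal N_J(\varrho)}\mathcal R(\hat m_{J,\tau})\le\mathcal P(\bar V_J). \tag{5}
$$
*If Condition L also holds, then for every $1\le J\le\infty$,*
$$
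\lim_{\varrho\to0}\ \limsup_{n\to\infty}\ \Big|\,n^{2s/\gamma}\inf_{\hat m}\sup_{\mathcal N_J(\varrho)}\mathcal R(\hat m)-\mathcal P(\bar V_J)\Big|=0. \tag{6}
$$
*The starred version of (5) holds for every $Q^*$, and that of (6) holds when $Q^*>Q\max_{[0,1]}\lambda_J^2$.*

The proof is in Appendix D.3.

Some smoothness of the angular error is necessary for the constant in (6) to be positive. Suppose that $\epsilon$ is independent of $X$ and has a bounded density outside $H^1(\mathbb T)$, such as the uniform density on an arc. Then $\bar V_J^*\to0$ by Lemma 3.1(iii). By (5), the local minimax constant for $J=\infty$ at the rate $n^{-2s/\gamma}$ is zero, although $V_{\rm DK}$ and $V_{\rm OS}$ remain positive.

## 6. Discussion

The variance factors $V_{\rm DK}$ and $V_{\rm OS}$ treat the spread of $m(X)$ given $W=x$ as noise. Other harmonics of the response remove part of that noise, and Theorem 5.1 shows exactly how much can be removed.

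Our results concern ordinary smooth error only. The bandwidth requires $s$ and $Q$, and we have not studied adaptation to them. For $0<Q^*\le Q\max\lambda_J^2$, we have shown only that the constant lies between $\mathcal P(\bar V_J)$ and $\mathcal P(\bar V_J^*)$. We have not determined the rate when $\bar V_\infty=0$. The analysis is asymptotic, and the choice of $J$ and $\tau$ in finite samples would need a numerical study.

## Appendix A: Notations and preliminary results

Conditions O and M are in force throughout. The letter $C$ denotes a constant that may change from line to line, and $\langle t\rangle=1+|t|$.

A sequence of models is called *admissible* if its $n$th member lies in $\mathcal N_J^*(\varrho_n)$ and $\varrho_n\to0$. Constant sequences and sequences in $\mathcal N_J(\varrho_n)$ are included. Quantities belonging to the $n$th model carry the subscript $n$. Along an admissible sequence, $\mathbf g_n\to\mathbf g$ uniformly on $D$, and $\mathbf g_n$ is bounded in $L_1(\mathbb R)$.

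**Lemma A.1.** *The density $f_U$ is bounded and uniformly continuous, and zero lies in its support. The matrix $\boldsymbol\Sigma$ is bounded and uniformly continuous on $\mathbb R$, and positive definite on $[0,1]$. Along an admissible sequence, $\boldsymbol\Sigma_n\to\boldsymbol\Sigma$ uniformly.*

*Proof.* Condition O gives $|\phi_U(t)|\asymp\langle t\rangle^{-\beta}$. So $\phi_U$ is integrable, and $f_U$ is bounded and uniformly continuous. For $\zeta\in C_c^\infty(\mathbb R)$, dominated convergence gives
$$
t^\beta\phi_{\zeta f_U}(t)=\frac1{2\pi}\int\phi_\zeta(u)\,t^\beta\phi_U(t-u)\,du\to c\,\zeta(0).
$$
Hence $f_U$ cannot vanish on a neighborhood of zero. Since $f_X\ge G_1>0$ on $D$, it follows that $f_W>0$ on $[0,1]$. A nonzero trigonometric polynomial has finitely many zeros, so $\boldsymbol\Sigma$ is positive definite there. The other claims follow from
$$
\boldsymbol\Sigma(w)=\iint(\mathbf b\mathbf b^\top)(m(x)+\theta)\,G(x,\theta)f_U(w-x)\,dx\,d\theta. \qquad\square
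$$

**Lemma A.2.** *Assume Condition K, and let $M,M'$ be among $K$, $vK$, $v^2K$, $R$ and $K-R$. As $h\to0$, $\sup|L_h^M|\le Ch^{-1-\beta}$. Along an admissible sequence, uniformly in $x\in[0,1]$,*
$$
nh^{1+2\beta}\,\mathrm{Cov}\{\hat{\mathbf g}^M(x),\hat{\mathbf g}^{M'}(x)\}\to\eta(M,M')\boldsymbol\Sigma(x).
$$

*Proof.* The function $l_h^M(v)=h^{1+\beta}L_h^M(hv)$ has Fourier transform $h^\beta\phi_M(t)/\phi_U(-t/h)$. This is bounded by $C\langle t\rangle^\beta|\phi_M(t)|$. It converges to $|t|^\beta\phi_M(t)/\bar c$ for $t>0$, and to $|t|^\beta\phi_M(t)/c$ for $t<0$. Thus $l_h^M$ is uniformly bounded and converges in $L_2$, and $l_h^Ml_h^{M'}$ converges in $L_1$ to a function with integral $\eta(M,M')$. The means of the summands are bounded. The normalized covariance therefore equals
$$
\int\boldsymbol\Sigma_n(x+hv)\,l_h^M(v)\,l_h^{M'}(v)\,dv+O(h^{1+2\beta}),
$$
and Lemma A.1 gives the limit. $\square$

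**Lemma A.3.** *Assume Condition K. Along an admissible sequence there are numbers $\varepsilon_n\to0$ and pilot events $\Omega_n$ of probability $1-O(n^{-2})$ on which $\hat{\mathbf a}_0$, $\hat{\mathbf a}_J$, $\hat V_J$ and their starred versions are within $\varepsilon_n$ of their values under $(m,G)$, uniformly on $[0,1]$.*

*Proof.* The pilot averages have means $K_{h_0}*\mathbf g_n$ and $K_{h_0}*\boldsymbol\Sigma_n$, which converge uniformly on $[0,1]$ to $\mathbf g$ and $\boldsymbol\Sigma$. Their summands and the $x$-derivatives of these are bounded by a power of $\log n$. By Hoeffding's inequality on a grid of $n$ points, the averages are uniformly within $1/\log n$ of their means with probability $1-O(n^{-2})$. The listed quantities are continuous functions of $(\mathbf g,\boldsymbol\Sigma)$ wherever $g_1\ne0$ and $\boldsymbol\Sigma$ is positive definite. $\square$

The stochastic part of (3) will be that of
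$$
T(x)=\mathbf a_0^\top\hat{\mathbf g}^K+(\mathbf a_J-\mathbf a_0)^\top\hat{\mathbf g}^R=\mathbf a_J^\top\hat{\mathbf g}^K+(\mathbf a_0-\mathbf a_J)^\top\hat{\mathbf g}^{K-R}.
$$
By (1), $\mathbf a_J^\top\boldsymbol\Sigma(\mathbf a_0-\mathbf a_J)=V_J\mathbf d^\top(\mathbf a_0-\mathbf a_J)=0$. Lemma A.2 then gives, uniformly on $[0,1]$,
$$
nh^{1+2\beta}\,\mathrm{Var}\,T\to\eta(K)V_J+\eta(K-R)(V_{\rm DK}-V_J). \tag{A.1}
$$
The starred version holds for the same reason, because $\mathbf a_0^\top(\mathbf d+\lambda_J\mathbf g)=1$.

## Appendix B: Proof of Lemma 3.1

Write $\psi=\mathbf a^\top\mathbf b$. Then $V_J$ is the minimum of $\int\psi^2p\,d\theta$ over trigonometric polynomials of degree at most $J$ with $\int\psi'f\,d\theta=1$. For $V_J^*$ one adds the constraint $\int\psi f\,d\theta=0$.

(i) The first claims follow by inclusion of the feasible sets, all of which contain $\mathbf a_0^\top\mathbf b$. For $V_1$ the feasible functions are
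$$
\big[\sin\{\theta-m(x)\}-t_0-t_1\cos\{\theta-m(x)\}\big]/G_1(x),\qquad t_0,t_1\in\mathbb R .
$$
Since $p(x,\cdot)/f_W(x)$ is the density of $\Theta$ given $W=x$, the formula is that for a least squares residual variance.

(ii) In $L_2(p\,d\theta)$, the functions $\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf d$ and $\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf g$ are the projections of $-\partial_\theta f/p$ and $f/p$ on the trigonometric polynomials of degree at most $J$. These polynomials are dense as $J\to\infty$, so the projections and their inner products converge.

(iii) Let $f_J$ be the $J$th Fourier partial sum of $f(x,\cdot)$, and let
$$
I=\int(f_J')^2\,d\theta=\pi^{-1}\sum_{k=1}^Jk^2|G_k(x)|^2 .
$$
The function $\psi=-f_J'/I$ meets both constraints, and $\int\psi^2=1/I$. It remains to note that $p\le\|f_U\|_\infty\|f_\Theta\|_\infty$.

(iv) Here $p(x,\cdot)$ is bounded and bounded away from zero, so the argument for (ii) applies. By the Cauchy–Schwarz inequality, $V_\infty=V_{\rm DK}$ forces $-\partial_\theta f/p$ to be proportional to $\sin\{\theta-m(x)\}$. As $-\partial_\theta f=\kappa\sin\{\theta-m(x)\}f$, this means that $p(x,\cdot)$ is proportional to $f(x,\cdot)$. Comparing first harmonics gives $\mathbb E(e^{im(X)}\mid W=x)=e^{im(x)}$, which proves the first claim.

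For the second claim, $\|f_\Theta\|_\infty$ is at most the supremum of the density of $m(X)$. By Laplace's method, the von Mises density $q$ satisfies $\int(q')^2\sim\kappa^{3/2}/(4\sqrt\pi)$. So (iii) gives $V_\infty^*=O(\kappa^{-3/2})$. On the other hand,
$$
V_{\rm OS}\to f_W(x)\,\mathrm{Var}\big[\sin\{m(X)-m(x)\}\mid W=x\big]\big/f_X^2(x).
$$
This limit is positive because the conditional law of $m(X)$ has no atoms. $\square$

## Appendix C: Asymptotic normality of the harmonic adjustment estimator

We prove Theorem 4.1. Put $\sigma_n=(nh^{1+2\beta})^{-1/2}$, so that $\sigma_n\to0$ and $h^2=O(\sigma_n)$. Taylor's formula and Condition K give, at $x$ and for $k=0,1$,
$$
\mathbb E\hat g_1^K=g_1+\tfrac12h^2\mu_2g_1''+o(h^2),\qquad
\mathbb E\hat g_k^{vK}=h\mu_2g_k'+o(h),\qquad
\mathbb E\hat g_0^{v^2K}=\mu_2g_0+o(1).
$$
Each of these estimators differs from its mean by $O_p(\sigma_n)$, by Lemma A.2. Divide the expression defining $\hat m_{\rm DK}$ by $\hat g_0^{v^2K}$, which is positive with probability tending to one, and expand the argument. This yields
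$$
\hat m_{\rm DK}-m=h^2\mu_2\,\mathrm{Im}\left(\frac{g_1''}{2g_1}-\frac{g_0'g_1'}{g_0g_1}\right)+\mathbf a_0^\top(\hat{\mathbf g}^K-\mathbb E\hat{\mathbf g}^K)+o_p(\sigma_n).
$$
Since $g_1=f_X\rho e^{im}$, the first term is $h^2B$.

The kernel $K-R$ is the convolution of $K$ with a Schwartz function, so $|R(v)|\le C\langle v\rangle^{-4}$. The moments of $R$ of orders $0$, $1$ and $2$ vanish, because $\phi_R=0$ near zero. Thus $\mathbb E\hat{\mathbf g}^R=o(h^2)$ and $\hat{\mathbf g}^R=O_p(\sigma_n)$. With Lemma A.3 we obtain
$$
\hat m_{\rm HA}-m-h^2B=T-\mathbb ET+o_p(\sigma_n).
$$
The independent summands of $T$ are bounded by $Cn^{-1}h^{-1-\beta}=C\sigma_n(nh)^{-1/2}=o(\sigma_n)$. Lindeberg's theorem and (A.1) complete the proof. $\square$

## Appendix D: Uniform risk of the harmonic adjustment estimator

We prove Theorem 4.2. It suffices to prove the bound along every sequence, or subsequence, of models in $\mathcal N_J(\varrho_n)$ with $\varrho_n\to0$. In the starred case the models lie in $\mathcal N_J^*(\varrho_n)$, and $\mathbf a_J,V_J$ are to be read as $\mathbf a_J^*,V_J^*$. In the unstarred case $\xi_n=0$.

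The loss is at most $4$, so the complement of $\Omega_n$ contributes $O(n^{-2})$ to the risk. We condition on an arbitrary sequence of pilot values in $\Omega_n$. The coefficients in (3) are then nonrandom and converge uniformly. This argument also allows $h$ to depend on the pilot, provided $n^{1/\gamma}h\to h_*$ uniformly on $\Omega_n$.

### D.1. The bias

Choose $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ near $[0,1]$. Put
$$
y_n=\zeta\,(m_n-m)^{(s)},\qquad y_n^*=\zeta\,\xi_n^{(s)},
$$
so that $\|y_n\|_2^2\le Q$ and $\|y_n^*\|_2^2\le Q^*$.

The functions $m_n-m$ and $\xi_n$ are bounded in $H^s(D)$ and tend to zero uniformly. By compact embedding they tend to zero in $C^{s-1}(\bar D)$. Also $\tilde G_{k,n}\to G_k$ in $H^s(D)$ for $k\le J$.

Differentiate $\zeta g_{k,n}=\zeta(1+\xi_n)\tilde G_{k,n}e^{ikm_n}$ a total of $s$ times. Every term converges in $L_2$, except those containing $(m_n-m)^{(s)}$ or $\xi_n^{(s)}$. These two terms equal $ikg_ky_n+g_ky_n^*+o(1)$ in $L_2$. In vector form,
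$$
(\zeta\mathbf g_n)^{(s)}=\mathbf d\,y_n+\mathbf g\,y_n^*+\mathbf z_n,\qquad\text{where $\mathbf z_n$ converges in }L_2(\mathbb R). \tag{D.1}
$$

Define $\Gamma$ and $\tilde\Gamma$ by
$$
\phi_\Gamma(t)=\frac{\phi_K(t)-1}{(-it)^s},\qquad \phi_{\tilde\Gamma}(t)=\frac{\phi_R(t)}{(-it)^s}.
$$
Both transforms vanish near zero and lie in $H^1(\mathbb R)$. Hence $\Gamma$ and $\tilde\Gamma$ are integrable with integral zero. For $y\in H^s(\mathbb R)$,
$$
K_h*y-y=h^s\,\Gamma_h*y^{(s)},\qquad R_h*y=h^s\,\tilde\Gamma_h*y^{(s)}.
$$

We use two properties of $\Gamma$, which $\tilde\Gamma$ shares. First, $\Gamma_h*\mathbf z_n\to0$ in $L_2$, because $\int\Gamma=0$ and $\mathbf z_n$ converges. Second, for a bounded and uniformly continuous function $a$,
$$
\|\Gamma_h*(ay)-a\,(\Gamma_h*y)\|_2\le\|y\|_2\int|\Gamma(v)|\sup_x|a(x-hv)-a(x)|\,dv=o(1)\|y\|_2 .
$$
Apply this to the entries of $\mathbf d$ and $\mathbf g$, extended from $\bar D$ by constants. Since $K$ and $R$ are Schwartz functions, $(1-\zeta)\mathbf g_n$ contributes $o(h^s)$ on $[0,1]$. So (D.1) gives, in $L_2[0,1]$,
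$$
\begin{aligned}
\mathbb E\hat{\mathbf g}^K-\mathbf g_n&=h^s\{\mathbf d\,(\Gamma_h*y_n)+\mathbf g\,(\Gamma_h*y_n^*)+o(1)\},\\
\mathbb E\hat{\mathbf g}^R&=h^s\{\mathbf d\,(\tilde\Gamma_h*y_n)+\mathbf g\,(\tilde\Gamma_h*y_n^*)+o(1)\}.
\end{aligned}\tag{D.2}
$$

Now $\mathbf a_0^\top\mathbf d=\mathbf a_J^\top\mathbf d=1$ and $\mathbf a_0^\top\mathbf g=0$. In addition, either $y_n^*=0$ or $\mathbf a_J^\top\mathbf g=0$. Consequently
$$
\mathbb ET-\mathbf a_0^\top\mathbf g_n=h^s\{\Gamma_h*y_n+o(1)\}.
$$
Since $|\phi_\Gamma|\le1$,
$$
\int_0^1(\mathbb ET-\mathbf a_0^\top\mathbf g_n)^2\le\{Q+o(1)\}h^{2s}. \tag{D.3}
$$

### D.2. Linearization

Write $\|Y\|_E^2=\mathbb E\int_0^1|Y|^2$. We have $1/(nh^{1+2\beta})\asymp h^{2s}$, so (D.2) and Lemma A.2 give
$$
\|\hat{\mathbf g}^K-\mathbf g_n\|_E+\|\hat{\mathbf g}^R\|_E=O(h^s). \tag{D.4}
$$

Let $Z=(\hat g_1^K-g_{1,n})/g_{1,n}$. Then $\hat m_{\rm LC}-m_n=\arg(1+Z)$ modulo $2\pi$. The principal argument satisfies
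$$
|\arg(1+z)-\mathrm{Im}\,z|\le C|z|^2\qquad\text{for all } z\in\mathbb C .
$$
This follows from Taylor's formula when $|z|\le1/2$, and from the boundedness of the argument otherwise.

The mean $\mathbb EZ$ tends to zero uniformly and is $O(h^s)$ in $L_2$, so $\int_0^1|\mathbb EZ|^4=o(h^{2s})$. By Lemma A.2,
$$
\mathbb E|Z-\mathbb EZ|^4\le C\{h^{4s}+(nh^{1+\beta})^{-2}h^{2s}\}=o(h^{2s}).
$$
Thus $\|Z^2\|_E=o(h^s)$. By (D.4), replacing $1/g_{1,n}$ and the pilot coefficients by their uniform limits also costs $o(h^s)$. Hence, modulo $2\pi$,
$$
\hat m_{\rm HA}-m_n=T-\mathbf a_0^\top\mathbf g_n+e_n,\qquad\|e_n\|_E=o(h^s).
$$
Since $2(1-\cos t)\le t^2$, the bound (4) follows from (D.3) and (A.1). $\square$

### D.3. Proof of Theorem 5.1

The kernel of Section 5 meets the conditions of Theorem 4.2. By Lemma A.3, uniformly on $\Omega_n$,
$$
n^{1/\gamma}\hat h\to h_*=\{\Lambda(\bar V_J)/(\gamma Q)\}^{1/\gamma}.
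$$
So (4) applies. As $\tau\to0$, we have $\eta(K-R)\to0$ by (2), and
$$
\eta(K)\bar V_J\to\frac{\bar V_J}{\pi|c|^2}\int_0^1t^{2\beta}(1-t^s)^2\,dt=\frac{2s\,\Lambda(\bar V_J)}{(2\beta+1)\gamma}.
$$
The right side of (4) therefore tends to $\gamma Qh_*^{2s}/(2\beta+1)=\mathcal P(\bar V_J)$. This proves (5). Together with Theorem 4.3, it gives (6) for finite $J$.

For $J=\infty$, note that $\mathcal N_\infty(\varrho)\subset\mathcal N_{J'}(\varrho)$ for every finite $J'$, and that $\bar V_{J'}\downarrow\bar V_\infty$ by dominated convergence. Theorem 4.3 again gives the matching bound. The starred case is identical. $\square$

## Appendix E: The minimax lower bound

We prove Theorem 4.3. We put a Gaussian prior on about $2N$ Fourier coefficients and split its bulk into cells, on each of which the nonlinear part of the model is nearly constant. Within a cell, the probability of beating the bound is exponentially small in $N$. The number of cells has an arbitrarily small exponential rate, so a union bound finishes the proof.

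### E.1. Two convolution inequalities

Let $\bar p(w)=\int_Df_U(w-x)\,dx$. By (L2), $p(w,\theta)\ge C^{-1}\bar p(w)$. Convolutions act on the covariate only, and $0/0=0$.

**Lemma E.1.**

(i) *If $y\in L_2(\mathbb R)$ vanishes outside $[0,1]$ and $y=\sum_jy_je^{-ijx}$ on $(-\pi,\pi)$, then*
$$
\int|y*f_U|^2/\bar p\le C\sum_j\langle j\rangle^{-2\beta}|y_j|^2 .
$$

(ii) *Fix $\zeta\in C_c^\infty(0,1)$. As $N\to\infty$, uniformly over trigonometric polynomials $y=\sum_{|j|\ge N}y_je^{-ijx}$,*
$$
\int|(\zeta y)*f_U-\zeta\cdot(y*f_U)|^2/\bar p=o(N^{-2\beta})\sum_j|y_j|^2 .
$$

*Proof.* For $\zeta\in C_c^\infty(\mathbb R)$ and periodic $y$, we have $\phi_{\zeta y}(t)=\sum_jy_j\phi_\zeta(t-j)$. For any functions $b_j$, the Cauchy–Schwarz inequality gives
$$
\int\Big|\sum_jy_jb_j(t)\phi_\zeta(t-j)\Big|^2dt\le C\sum_j|y_j|^2\int|b_j(j+u)|^2|\phi_\zeta(u)|\,du .
$$
The choice $b_j(t)=\langle t\rangle^{-r}$ yields
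$$
\|\zeta y\|_{H^{-r}(\mathbb R)}^2\le C\sum_j\langle j\rangle^{-2r}|y_j|^2. \tag{E.1}
$$
The function in (i) is its own periodic extension times a fixed cutoff. So (E.1) with $r=\beta$ proves (i) without the weight $1/\bar p$.

Next take $b_j(t)=\phi_U(t)-\phi_U(j)$. The quantity $|j|^\beta|b_j(j+u)|$ is at most $C\langle u\rangle^\beta$ and tends to zero as $|j|\to\infty$. Dominated convergence proves (ii) without the weight.

We now insert the weight. Both numerators vanish outside the closed set $[0,1]+\operatorname{supp}f_U$, which contains $[0,1]$ by Lemma A.1. On this set $\bar p$ is positive and continuous. This settles the integrals over $|w|\le w_0$, for any fixed $w_0$.

Let $w_0$ be large and $|w|>w_0$. By (L1) and Gronwall's inequality, $\sup_{x\in D}f_U(w-x)\le C\bar p(w)$. Take $\zeta_1\in C_c^\infty(D)$ equal to one on $[0,1]$. For $z$ supported in $[0,1]$, (L1) gives
$$
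|z*f_U(w)|\le C\|z\|_{H^{-\beta_1}}\|\zeta_1f_U(w-\cdot)\|_{H^{\beta_1}}\le C\|z\|_{H^{-\beta_1}}\,\bar p(w).
$$
Since $\bar p$ is integrable and $\beta_1>\beta$, (E.1) settles the integrals over $|w|>w_0$. $\square$

### E.2. The prior

In the unstarred case put $\lambda=0$ and $V=V_J$. In the starred case put $\lambda=\lambda_J$ and $V=V_J^*$. For $x\in[0,1]$ define
$$
A^\circ=\begin{cases}p\,\mathbf b^\top\boldsymbol\Sigma^{-1}(\mathbf d+\lambda\mathbf g),&J<\infty,\\ -\partial_\theta f+\lambda f,&J=\infty,\end{cases}
\qquad F=A^\circ+\partial_\theta f-\lambda f .
$$
By (L2), both are continuous maps from $[0,1]$ into $H^\alpha(\mathbb T)$. The harmonics of $F$ of order at most $J$ vanish. By (1) and Lemma 3.1(ii),
$$
\int (A^\circ)^2/p\;d\theta=1/V .
$$
The functions $V$ and $\lambda$ are continuous on $[0,1]$, and $V>0$.

Fix a small $\varepsilon>0$. Choose $\omega\in C_c^\infty(0,1)$ with $\omega^2\le(1-\varepsilon)V$ and $\int\omega^2\ge(1-2\varepsilon)\bar V$. From now on, constants may depend on $\varepsilon$ and $\omega$. Put
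$$
N=\left\{\frac{n\gamma Q}{\Lambda(\bar V)}\right\}^{1/\gamma},\qquad \nu_j=\frac1{\pi n|\phi_U(j)|^2},\qquad \sigma_j^2=\nu_j\{(N/j)^s-1\},
$$
for integers $\varepsilon N\le j<N$. For a vector $u=(u_j,u_j')_j$, with Euclidean norm $|u|$, let
$$
v_u(x)=\sum_j\sigma_j(u_j\cos jx+u_j'\sin jx),\qquad\delta_u=\omega v_u .
$$
Let $\mathbf I_0$ be the diagonal matrix with entry $(N/j)^s-1$ at both coordinates of frequency $j$. Its entries are bounded, and $\sigma_j^2\le CN^{-2s-1}$. With $L_2$ norms taken over $(-\pi,\pi)$,
$$
\begin{gathered}
\|v_u\|_2\le CN^{-s-1/2}|u|,\qquad \|v_u\|_\infty\le CN^{-s}|u|,\\
n\|v_u*f_U\|_2^2=u^\top\mathbf I_0u,\qquad \|v_u*f_U\|_\infty\le C\sqrt{N/n}\,|u| .
\end{gathered}\tag{E.2}
$$

Let $\vartheta$ be a standard normal vector, and let
$$
\mathcal A=\Big\{\vartheta:\ |\vartheta|^2\le3N,\ \int(\delta_\vartheta^{(s)})^2\le Q\Big\}.
$$
We claim that $\mathbb P(\vartheta\in\mathcal A)\to1$. The first constraint holds with probability tending to one, and under it $\delta_\vartheta^{(s)}=\omega v_\vartheta^{(s)}+O(1/N)$ in $L_2$. The quadratic form $\int\omega^2(v_\vartheta^{(s)})^2$ has eigenvalues $O(1/N)$, so its variance is $O(1/N)$. Its mean is
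$$
\int\omega^2\sum_jj^{2s}\sigma_j^2\le\{1-\varepsilon+o(1)\}\frac{\bar VN^\gamma}{\pi n|c|^2}\int_0^1t^{s+2\beta}(1-t^s)\,dt=\{1-\varepsilon+o(1)\}Q .
$$
This proves the claim. Uniformly on $\mathcal A$, (E.2) gives $\|\delta_\vartheta\|_2=O(N^{-s})$ and $\|\delta_\vartheta\|_\infty\to0$.

Next we perturb the design. In the unstarred case put $\xi_\vartheta=0$. In the starred case choose smooth functions $\tilde\lambda_n$ that converge uniformly to $\lambda$ on $[0,1]$ and whose first $s$ derivatives are $O(\log N)$. Choose also $\zeta_0\in C_c^\infty(0,1)$ with $\int\zeta_0f_X=1$, and put
$$
\xi_\vartheta=\tilde\lambda_n\delta_\vartheta-\zeta_0\int\tilde\lambda_n\delta_\vartheta f_X .
$$
The last integral is $o(N^{-s})$, because $\tilde\lambda_n\omega f_X$ converges in $L_2$ and $v_\vartheta$ has no frequency below $\varepsilon N$. Hence $\int\xi_\vartheta f_X=0$ and, uniformly on $\mathcal A$,
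$$
\|\xi_\vartheta\|_\infty\to0,\qquad\|\xi_\vartheta-\lambda\delta_\vartheta\|_2=o(N^{-s}),\qquad\int(\xi_\vartheta^{(s)})^2\le Q\max\lambda^2+o(1).
$$

To $\vartheta\in\mathcal A$ attach the model with regression function $m+\delta_\vartheta$ in which $(X,\epsilon)$ has density
$$
\{1+\xi_\vartheta(x)\}\{G(x,\theta)+\delta_\vartheta(x)F(x,\theta+m(x))\}.
$$
The second factor has the same harmonics as $G$ up to order $J$, and it is nonnegative for large $n$ by (L2). So for large $n$ all these models lie in the required neighborhood.

Denote their latent and observed densities by $f_\vartheta$ and $p_\vartheta$. The ratio $f_\vartheta/f$ tends to one uniformly, and hence so does $p_\vartheta/p$. Translation is uniformly continuous on compact subsets of $H^\alpha(\mathbb T)$. Therefore, with $\|r\|_{(\alpha)}^2=\int_0^1\|r(x,\cdot)\|_{H^\alpha}^2\,dx$, we have uniformly on $\mathcal A$
$$
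\|f_\vartheta-f-\delta_\vartheta A^\circ\|_{(\alpha)}=o(N^{-s}). \tag{E.3}
$$

### E.3. Discretizing the nonlinear remainder

Let $\iota\in(0,1)$ be a small number, to be chosen last. Below, constants $C$ do not depend on $\iota$. Terms $o(\cdot)$, and the meaning of "large $n$", may depend on it.

Choose a real function $A(x,\theta)=\sum_{|k|\le k_0}A_k(x)e^{ik\theta}$ with $A_k\in C_c^\infty(0,1)$ and
$$
\sup_x\|A(x,\cdot)-\omega(x)A^\circ(x,\cdot)\|_{H^\alpha}\le\iota .
$$
For small $\iota$ and large $n$, the choice of $\omega$ gives
$$
\int A^2(x,\theta)/p_\vartheta(x,\theta)\,d\theta\le1\qquad\text{for all }x\in[0,1],\ \vartheta\in\mathcal A. \tag{E.4}
$$

The remainder $r_\vartheta=f_\vartheta-f-Av_\vartheta$ vanishes for $x\notin[0,1]$. By (E.2) and (E.3), $\|r_\vartheta\|_{(\alpha)}\le C\iota N^{-s}$ on $\mathcal A$ for large $n$.

For a function $r$ supported in $[0,1]\times\mathbb T$, let $r_{jk}$ be its Fourier coefficients on $(-\pi,\pi)\times\mathbb T$. Lemma E.1(i) gives
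$$
\iint (r*f_U)^2/p\le C\sum_{j,k}\langle j\rangle^{-2\beta}|r_{jk}|^2 .
$$
In the coordinates $\langle j\rangle^{-\beta}r_{jk}$, the remainders lie in an ellipsoid with semi-axes $C\iota N^{-s}\langle j\rangle^{-\beta}\langle k\rangle^{-\alpha}$. Because $\alpha>\beta$,
$$
\#\{(j,k):\langle j\rangle^{-\beta}\langle k\rangle^{-\alpha}\ge t\}\le2t^{-1/\beta}\sum_k\langle k\rangle^{-\alpha/\beta}\le Ct^{-1/\beta}.
$$
So the $i$th largest semi-axis is at most $C\iota N^{-s}i^{-\beta}$.

For $\beta>1/2$ and small $t$, the ellipsoid in $\ell_2$ with semi-axes $i^{-\beta}$ can be covered by $\exp(Ct^{-1/\beta})$ balls of radius $t$ (Wainwright, 2019, Example 5.12). We cover our ellipsoid by balls whose radius is a small fixed multiple of $\sqrt{\iota N/n}\asymp\sqrt\iota\,N^{-s-\beta}$. This partitions $\mathcal A$ into at most
$$
\exp\{C\iota^{1/(2\beta)}N\} \tag{E.5}
$$
nonempty measurable cells $\mathcal A_\ell$, $\ell\ge1$, such that
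$$
n\iint\{(r_\vartheta-r_{\vartheta'})*f_U\}^2/p\le\iota N\qquad\text{for }\vartheta,\vartheta'\in\mathcal A_\ell. \tag{E.6}
$$

### E.4. An exponential family on each cell

All bounds in this subsection and the next are uniform in $\ell$. Fix $\vartheta_\ell\in\mathcal A_\ell$, and write $p_\ell=p_{\vartheta_\ell}$ and $u=\vartheta-\vartheta_\ell$. Define
$$
S_u(w,\theta)=\frac{A(w,\theta)\,(v_u*f_U)(w)}{p_\ell(w,\theta)}-\mu(u),\qquad \mu(u)=\iint A\cdot(v_u*f_U).
$$
This is linear in $u$, say $S_u=u^\top\mathbf S$, and it has mean zero under $p_\ell$. Since $v_u$ has only high frequencies, $n\mu^2(u)=o(|u|^2)$. By (E.2) and (E.4),
$$
\mathbf I_\ell:=n\iint\mathbf S\mathbf S^\top p_\ell\preceq\mathbf I_0,\qquad\|S_u\|_\infty\le C\sqrt{N/n}\,|u|. \tag{E.7}
$$

For every vector $\vartheta$, whether or not it lies in $\mathcal A$, define the density
$$
\tilde p_{\ell,\vartheta}=p_\ell\exp\{S_u-\Psi(u)\},\qquad\Psi(u)=\log\iint e^{S_u}p_\ell .
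$$
Since $\gamma>5$, we have $N=O(n^{1/5})$. On the ball $\mathcal B=\{|u|\le\sqrt N\log^2n\}$, (E.7) and Taylor's formula therefore give $\|S_u\|_\infty\to0$ and
$$
\big|n\Psi(u)-\tfrac12u^\top\mathbf I_\ell u\big|\le C|u|^3\sqrt{N/n}\le C\,\frac{N^2\log^6n}{\sqrt n}\to0. \tag{E.8}
$$

Now let $\vartheta\in\mathcal A_\ell$, so that $|u|^2\le12N$. Then
$$
p_\vartheta-p_\ell(1+S_u)=\mu(u)p_\ell+\{(Av_u)*f_U-A\cdot(v_u*f_U)\}+(r_\vartheta-r_{\vartheta_\ell})*f_U .
$$
Measure each term by $n\iint(\cdot)^2/p$. The first gives $o(N)$. The second gives $o(N)$ by Lemma E.1(ii), applied to each $A_k$, together with (E.2). The third gives at most $\iota N$ by (E.6). Also,
$$
|\tilde p_{\ell,\vartheta}-p_\ell(1+S_u)|\le Cp_\ell\{S_u^2+\Psi(u)\},
$$
and this gives at most $C|u|^2\|S_u\|_\infty^2=o(N)$. The ratios of all these densities to $p$ tend to one uniformly. So for large $n$,
$$
n\iint\frac{(p_\vartheta-\tilde p_{\ell,\vartheta})^2}{\tilde p_{\ell,\vartheta}}\le C\iota N,\qquad n\iint\frac{(p_\vartheta-p_\ell)^2}{p_\ell}\le CN. \tag{E.9}
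$$

Let $P_\vartheta$ and $\tilde P_{\ell,\vartheta}$ be the laws of $n$ independent observations from $p_\vartheta$ and $\tilde p_{\ell,\vartheta}$. The first bound in (E.9) and the Cauchy–Schwarz inequality give, for every event $E$,
$$
P_\vartheta(E)\le e^{C\iota N}\tilde P_{\ell,\vartheta}(E)^{1/2}. \tag{E.10}
$$

Put $\mathbf Y_\ell=\sum_{j=1}^n\mathbf S(W_j,\Theta_j)$. Under $P_\vartheta$, the trace of its covariance is at most $2\operatorname{tr}\mathbf I_0\le CN$. For a unit vector $e$,
$$
|e^\top\mathbb E\mathbf Y_\ell|=n\Big|\iint S_e\,(p_\vartheta-p_\ell)\Big|\le C\sqrt N,
$$
by the Cauchy–Schwarz inequality, (E.7) and (E.9). Markov's inequality gives
$$
P_\vartheta\big(|\mathbf Y_\ell|>\sqrt N\log n\big)\le C/\log^2n. \tag{E.11}
$$

### E.5. The posterior probability of a small loss

Let $\hat\delta$ be any estimator with values in $L_2[0,1]$. Define
$$
\mathcal T_n=\int\omega^2\sum_j\nu_j\{1-(j/N)^s\}\asymp N^{-2s},\qquad 
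\mathcal E=\big\{\|\hat\delta-\delta_\vartheta\|_2^2\le(1-\varepsilon)\mathcal T_n\big\}.
$$

Let $\tilde{\mathbb P}_\ell$ be the joint law in which $\vartheta$ is standard normal and the data follow $\tilde P_{\ell,\vartheta}$. Its posterior density is proportional to
$$
\exp\{-|\vartheta|^2/2+u^\top\mathbf Y_\ell-n\Psi(u)\}.
$$
Replacing $n\Psi(u)$ by $u^\top\mathbf I_\ell u/2$ gives a normal law $\Pi_\ell$. Under $\Pi_\ell$, the vector $u$ has covariance $(\mathrm{Id}+\mathbf I_\ell)^{-1}$ and mean $(\mathrm{Id}+\mathbf I_\ell)^{-1}(\mathbf Y_\ell-\vartheta_\ell)$.

Fix data with $|\mathbf Y_\ell|\le\sqrt N\log n$. Then $\Pi_\ell(\mathcal B)\to1$, uniformly over such data. By (E.8), for large $n$ the posterior probability of any measurable subset of $\mathcal A_\ell$ is at most twice its $\Pi_\ell$-probability.

The covariance of $\Pi_\ell$ dominates $(\mathrm{Id}+\mathbf I_0)^{-1}$, whose diagonal entries are $(j/N)^s$. Under $\Pi_\ell$ we may therefore write $\delta_\vartheta=Z+Z'$, where $Z$ and $Z'$ are independent and $Z$ is the image of an $N(0,(\mathrm{Id}+\mathbf I_0)^{-1})$ vector under $u\mapsto\delta_u$. The covariance eigenvalues $e_i$ of $Z$ in $L_2[0,1]$ satisfy
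$$
\sum_ie_i=\mathcal T_n,\qquad e_{\max}\le CN^{-2s-1}.
$$
A shift can only decrease $\mathbb E\exp(-t\|Z\|_2^2)$, as one checks coordinate by coordinate. So for $t>0$,
$$
\int e^{-t\|\hat\delta-\delta_\vartheta\|_2^2}\,d\Pi_\ell\le\prod_i(1+2te_i)^{-1/2}\le\exp(-t\mathcal T_n+t^2e_{\max}\mathcal T_n).
$$
Markov's inequality with $t=\varepsilon/(2e_{\max})$ gives
$$
\Pi_\ell(\mathcal E)\le\exp\{-\varepsilon^2\mathcal T_n/(4e_{\max})\}\le e^{-c_0N},
$$
where $c_0>0$ does not depend on $\iota$. Integrating over the data,
$$
\tilde{\mathbb P}_\ell\big(\mathcal E,\ \vartheta\in\mathcal A_\ell,\ |\mathbf Y_\ell|\le\sqrt N\log n\big)\le2e^{-c_0N}. \tag{E.12}
$$

### E.6. Completion of the proof

Let $\mathbb P$ be the joint law in which $\vartheta$ is standard normal and, for $\vartheta\in\mathcal A$, the data follow $P_\vartheta$. Integrate (E.10) over $\mathcal A_\ell$, and apply Jensen's inequality and (E.12). Summing over the cells with (E.5), and using (E.11), we obtain
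$$
\mathbb P(\mathcal E,\ \vartheta\in\mathcal A)\le\frac C{\log^2n}+\sqrt2\,\exp\big\{\big(C\iota^{1/(2\beta)}+C\iota-c_0/2\big)N\big\}.
$$
Choose $\iota$ so that the exponent is negative. The right side then tends to zero, and it does not depend on $\hat\delta$. Since $\mathbb P(\vartheta\in\mathcal A)\to1$,
$$
\inf_{\hat\delta}\sup_{\vartheta\in\mathcal A}\mathbb E_\vartheta\|\hat\delta-\delta_\vartheta\|_2^2\ge\{1-\varepsilon-o(1)\}\mathcal T_n. \tag{E.13}
$$

It remains to pass to the cosine loss. Let $\varrho_n=\sup_{\mathcal A}\|\delta_\vartheta\|_\infty$, which tends to zero. Given an estimator $\hat m$, take the representative of $\hat m-m$ in $[-\pi,\pi)$ and truncate it to $[-\varrho_n,\varrho_n]$. Call the result $\hat\delta$. Once $\varrho_n\le\pi/3$, the distance on the circle between $\hat m$ and $m+\delta_\vartheta$ is at least $|\hat\delta-\delta_\vartheta|$, and the latter is at most $2\varrho_n$. Hence
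$$
2\{1-\cos(\hat m-m-\delta_\vartheta)\}\ge\{1-o(1)\}(\hat\delta-\delta_\vartheta)^2,
$$
and the right side of (E.13) also bounds the minimax cosine risk from below.

Finally,
$$
\mathcal T_n\ge\{1-2\varepsilon-o(1)\}\,\frac{\bar VN^{2\beta+1}}{\pi n|c|^2}\int_\varepsilon^1t^{2\beta}(1-t^s)\,dt,
$$
while
$$
\frac{\bar VN^{2\beta+1}}{\pi n|c|^2}\int_0^1t^{2\beta}(1-t^s)\,dt=\frac{\Lambda(\bar V)N^{2\beta+1}}{(2\beta+1)n}=n^{-2s/\gamma}\,\mathcal P(\bar V).
$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves Theorem 4.3. $\square$
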